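# The Price of Dominant Strategies in Online Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal policy for the Markov Decision Process (MDP) induced by arriving and departing agents can be implemented in Bayes-Nash equilibrium. We ask how much of its value survives when truthful reporting must be a dominant strategy. For $n$ agents with independent private types, the worst-case loss is a factor of exactly $n$. Even with i.i.d. types, randomization and arbitrary payments, there are problems in which no mechanism does noticeably better than a dictator. The answer changes if the center can withhold an agent's outcome at the moment of commitment. With at most $m$ outcomes per agent, every Bayes-Nash truthful online mechanism can then be made dominant-strategy truthful in value, arrival and departure, while keeping an $\Omega(1/\log(nm))$ fraction of its value. Truthfulness here is in expectation over randomness hidden from the agents. As a function of $nm$, the fraction is optimal up to a $\log\log$ factor. All of our bounds are information-theoretic.

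## 1 Introduction

In static mechanism design with private values, dominant strategies cost nothing in welfare. The VCG mechanism selects an efficient outcome, and truthful reporting is best for each agent whatever the others report. Online mechanism design [2] studies systems in which agents come and go, so that decisions must be made before all reports are in. Parkes and Singh [1] showed that VCG extends to this setting: the center solves the induced MDP and charges each agent its expected effect on the others.

The extension is truthful only in Bayes-Nash equilibrium. An agent that disagrees with the center about future reports may profit from a lie. Parkes and Singh point out this weakness, which raises a basic question. Is it a feature of their mechanism, or must every mechanism that comes close to the optimal MDP value share it?

We study the *price of dominant strategies*, the ratio between the optimal MDP value and the best value of a dominant-strategy online mechanism. Both sides know the prior, neither sees the future, and neither is limited computationally. The ratio therefore measures the cost of incentives alone. For $n$ agents with independent types we prove the following.

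**general problems.** The worst-case price is exactly $n$ (Theorem 1). The lower bound uses i.i.d. types and no feasibility constraints, and it applies to randomized mechanisms with delayed payments.

**problems with exclusion.** Suppose each agent receives at most one of $m$ outcomes, and the center may withhold that outcome when it falls due. Then the price is $O(\log(nm))$, for arbitrary valuations, feasibility constraints and type-independent random transitions (Theorem 2 and Corollary 3). The mechanism is truthful in expectation over hidden randomness, and it collects payments on arrival.

**limits of exclusion.** With exclusion, the price can still be $\Omega(\log n/\log\log n)$ when $m\le n$, and $\Omega(\sqrt n)$ when $m$ is unrestricted (Theorem 4).

The positive result comes from a new mechanism, the *posted-lottery mechanism*. It sells each arriving agent a lottery over future outcomes and honors the odds exactly, whatever later agents report. To do so it runs a given policy on a population that is mostly simulated. A reverse hypercontractive inequality shows that the few real agents in this population are very unlikely to make any promised outcome scarce.

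### 1.1 Related Work

Friedman and Parkes [2] identify special cases in which a delayed VCG mechanism is strategyproof. The general efficient mechanisms of Parkes and Singh [1], Bergemann and Välimäki [3] and Athey and Segal [4] all average an agent's incentives over future types.

Hajiaghayi et al. [5] characterize dominant-strategy online auctions for single-valued agents by a monotonicity condition. Closest to our question, Parkes and Duong [6] show that optimal policies can violate monotonicity. They restore it by cancelling allocations and evaluate the loss experimentally. Lavi and Nisan [7] prove a strong impossibility for expiring items. That result is prior-free, concerns deterministic mechanisms, and uses misreports of timing. We know of no earlier general bound on the loss relative to the optimal MDP policy.

Prophet inequalities give posted-price mechanisms in many allocation problems [8, 9], and polylogarithmic guarantees for selecting agents under any downward-closed constraint [10, 11]. These procedures settle each agent's allocation on arrival. In an MDP, what can be given to an agent may depend on decisions and random events that are still to come.

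In static problems, Bayesian and dominant-strategy implementation are equivalent for independent, linear, one-dimensional types [12], and not in general beyond them [13]. Optimal welfare is unaffected there, because VCG attains it. Theorem 1 is closer in spirit to the impossibility of ex post implementation with interdependent values [14], although our values are private and our mechanisms may randomize.

Our mechanism borrows three ideas: exact scaling of allocation probabilities [15, 16], resampling of types from the prior [17], and discouraging delay by offers that never improve [18]. Reverse hypercontractivity is due to Borell [19], and was extended to general product spaces by Mossel, Oleszkiewicz and Sen [20].

## 2 Preliminaries

We use a version of the model of [1]. There are periods $1,\dots,T$. In each period the center observes one of finitely many physical states and takes one of finitely many feasible decisions. The state then moves according to a law that depends on the state and the decision, but not on the agents' types.

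Agent $i\in[n]=\{1,\dots,n\}$ has a type $\theta_i=(a_i,d_i,v_i)$ in a finite set $\Theta_i$. Here $v_i\ge 0$ is its value for the decisions taken between its arrival $a_i$ and its departure $d_i$. Each $\Theta_i$ contains a null type $\bot$, with arrival time $T+1$ and value zero. Types are independent, with known priors $f_i$. Utility is value minus payment, and agents are risk neutral.

An agent may report any $\hat\theta_i\in\Theta_i$ with $\hat a_i\ge a_i$. The report reaches the center at the start of period $\hat a_i$, so reporting $\bot$ means staying silent. A *mechanism* consists of a randomized policy, which uses only the states and reports seen so far, and a payment rule. Payments may depend on all reports and may have either sign. The center can always stall, by holding a report and acting on it later.

Let $W(\mathcal M)$ be the expected total value of mechanism $\mathcal M$ under truthful reports. Let $\mathrm{OPT}$ be the largest expected total value of any policy, that is, the optimal value of the induced MDP. Write $u_i(\theta_i;\hat\theta_i,\theta_{-i})$ for the expected utility of type $\theta_i$ when it reports $\hat\theta_i$ and the others report $\theta_{-i}$.

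**Definition 1 (incentive compatibility)** *A mechanism is dominant-strategy incentive compatible (DSIC) if*
$$u_i(\theta_i;\theta_i,\theta_{-i})\ge u_i(\theta_i;\hat\theta_i,\theta_{-i})$$
*for all $i$, $\theta_i$, $\theta_{-i}$ and all $\hat\theta_i$ with $\hat a_i\ge a_i$. It is Bayes-Nash incentive compatible (BNIC) if these inequalities hold on average over $\theta_{-i}\sim f_{-i}$.*

This is the usual notion of truthfulness in expectation. A deviating agent may know all other reports, including future ones. Reports do not depend on the center's coins or on the realized trajectory. The *price of dominant strategies* is $\mathrm{OPT}/\sup W(\mathcal M)$, with the supremum over DSIC mechanisms.

We need the result of [1] in the following form.

**Lemma 1 (Parkes and Singh)** *Some BNIC mechanism has value $\mathrm{OPT}$.*

**Proof.** Compute a policy by backward induction, so that it is optimal from every history. (An agent whose continued silence has probability zero is presumed absent until it reports.) Let $W_{-i}(\hat\theta_i)$ be the expected total value of the other agents when they are truthful and $i$ reports $\hat\theta_i$. Charge $i$ the amount $W_{-i}(\bot)-W_{-i}(\hat\theta_i)$. Its expected utility is then the expected total true value, minus a constant.

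The run before period $a_i$ is the same for all of $i$'s reports. From period $a_i$ on, a center that knows $\theta_i$ could stall and behave as if the report were $\hat\theta_i$. By optimality, this does not increase the expected total value. $\square$

Our positive result needs one property of the domain.

**Definition 2 (exclusion)** *A problem allows exclusion with $m$ outcomes if each agent $i$ has a set $O_i$ of at most $m$ outcomes, each with a date $\tau(o)$, such that:*

1. *The states and decisions offer $i$ at most one outcome, and whether $o$ is offered is determined by period $\tau(o)$.*
2. *In that period the center either delivers or withholds $o$, with no effect on the state. It can deliver only to an agent that has reported.*
3. *The agent has value $v_i(o)$ if $o$ is delivered, and zero if nothing is.*

**Example.** In the WiFi problem of [1, 2], an outcome is a connection schedule together with the period in which the center commits to it. To withhold it, the center leaves the channel idle. Definition 2 does not restrict which combinations of outcomes are feasible, or what preparation they need in earlier periods. It fails for public decisions from which an agent cannot be shut out.

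Both lower bounds use a standard consequence of DSIC. Fix the other agents' reports. Let $U(v)$ be an agent's truthful utility with valuation $v$, and let $E_v$ denote expectation over the run in which it reports $v$. Two types $v,v'$ with the same arrival time can imitate each other, so
$$E_v[v'-v]\;\le\;U(v')-U(v)\;\le\;E_{v'}[v'-v]. \tag{1}$$

## 3 The Price in General Problems

We first show that without exclusion the center may as well listen to a single agent. In our example the planning problem is trivial. Each agent cares almost entirely about the decision in its own arrival period, and nothing prevents the center from satisfying them all.

**Theorem 1** *With $n$ agents and independent types, the price of dominant strategies is at most $n$. For every $n$ and $\varepsilon>0$ there is a problem with i.i.d. types and unconstrained decisions in which $\mathrm{OPT}\ge n-\varepsilon$, while every DSIC mechanism has value at most $1+\varepsilon$. This remains true if the center is told all arrival and departure times in advance.*

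**Proof.** Some agent $i$ has expected value at least $\mathrm{OPT}/n$ under an optimal policy. Ignore all other reports, and apply Lemma 1 to the problem containing $i$ alone. The center could simulate the other agents, so $i$ still obtains at least $\mathrm{OPT}/n$. The mechanism is DSIC because no other report matters.

For the lower bound, take a large integer $L$ and set
$$T=L,\qquad B=nL,\qquad \delta=L^{-3},\qquad G=L^4 .$$
In each period the center chooses any label $k_t\in[L]$. An agent that arrives in period $a$ departs in period $T$, and has a valuation of the form
$$v_{s,\ell,\eta}(k)=s\cdot\mathbf 1[k_a=\ell]+\delta\sum_{t>a}\eta(t,k_a,k_t).$$
Here $s\in\{0,1/G,\dots,1\}$, the label $\ell\in[L]$ is the agent's *favorite*, and $\eta$ is an array with entries in $\{0,\dots,B\}$. When $s=0$ the valuation does not involve $\ell$, and we write it as $v_{0,\eta}$. The second term is at most $\delta TB=n/L$.

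Under the prior, $s=1$, the arrival time and the favorite are uniform, and the entries of $\eta$ are uniform on $\{0,\dots,B-1\}$, all independently. Arrival times are distinct with probability at least $1-n^2/L$. Choosing each agent's favorite on its arrival therefore gives $\mathrm{OPT}\ge n-n^3/L$.

Consider a DSIC mechanism. Condition on distinct arrival times, and number the agents so that $a_1<\dots<a_n$. Fix an agent $i$ and the types of the earlier agents. Write $U(v,y)$ for the truthful utility of $i$ when the later agents report $y$, and $E_{v,y}$ for expectation over that run.

*Step 1: the gain from having a favorite barely depends on the future.* Fix $\ell$ and $\eta$. Let $\phi_r$ be the probability that $k_{a_i}=\ell$ when $i$ reports $v_{r/G,\ell,\eta}$. This decision precedes the later reports, so $\phi_r$ does not depend on $y$. Summing (1) over consecutive values of $s$ gives
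$$\frac1G\sum_{r=0}^{G-1}\phi_r\;\le\;U(v_{1,\ell,\eta},y)-U(v_{0,\eta},y)\;\le\;\frac1G\sum_{r=1}^{G}\phi_r . \tag{2}$$
Hence the middle expression changes by at most $1/G$ when $y$ changes.

*Step 2: two agents rarely both get their favorites.* Draw $\ell$ and $\eta$ from the prior. Draw two independent profiles $y,y'$ for the later agents, with the fixed arrival times. Let $\ell_j$ be the favorite of agent $j>i$ in $y$, and define
$$Z_i(k)=\sum_{j>i}\mathbf 1[k_{a_i}=\ell\text{ and }k_{a_j}=\ell_j].$$
Obtain $\eta^+$ from $\eta$ by adding one to each entry $(a_j,\ell,\ell_j)$ with $j>i$. Then $v_{s,\ell,\eta^+}=v_{s,\ell,\eta}+\delta Z_i$. For a profile $z$ of later reports, put
$$\Delta_s(z)=U(v_{s,\ell,\eta^+},z)-U(v_{s,\ell,\eta},z).$$
Applying Step 1 to both $\eta$ and $\eta^+$ gives
$$\Delta_1(y)-\Delta_0(y)\le\Delta_1(y')-\Delta_0(y')+2/G .$$
By (1), $\Delta_0(y')\ge0$. Bounding the other three terms by (1) and dividing by $\delta$, we obtain
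$$E_{v_{1,\ell,\eta},\,y}[Z_i]\;\le\;E_{v_{0,\eta^+},\,y}[Z_i]+E_{v_{1,\ell,\eta^+},\,y'}[Z_i]+2/L. \tag{3}$$

Now average (3) over $\ell,\eta,y,y'$. Given $(\ell,y,y')$, the laws of $\eta^+$ and $\eta$ are within total variation distance $n/B=1/L$. Since $0\le Z_i\le n$, replacing $\eta^+$ by $\eta$ changes the average of each expectation on the right by at most $n/L$.

After this replacement, the decisions in the first run on the right are independent of $\ell$. The decisions in the second are independent of the labels $\ell_j$, which come from $y$ and not from $y'$. Each of the two averages is then at most $n/L$. Thus, under truthful reports,
$$E[Z_i]\le(4n+2)/L\le 6n/L .$$

*Step 3: counting.* Let $N$ be the number of agents that get their favorites. Then $\sum_iZ_i=\binom N2\ge N-1$, so $E[N]\le1+6n^2/L$ when arrival times are distinct. Coinciding arrivals add at most $n^3/L$ to $E[N]$, and the $\eta$ terms add at most $n^2/L$ to the total value. The mechanism therefore has value at most $1+8n^3/L$. Take $L\ge 8n^3/\varepsilon$. $\square$

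The proof uses neither individual rationality nor any restriction on payments. Some of the types it uses have prior probability zero, but this is inessential. The class of DSIC mechanisms does not depend on the prior, so the result survives mixing the prior with a small multiple of the uniform distribution.

## 4 The Posted-Lottery Mechanism

We now assume exclusion with $m$ outcomes. Fix a BNIC mechanism $\mathcal M$ and a number $\varepsilon\in(0,1)$, and set
$$\rho=\frac1{6\ln(3nm/\varepsilon)}<\frac15,\qquad \alpha=\frac{\rho}{10}.$$

Let $P_i(o\mid\theta)$ be the probability that $\mathcal M$ delivers $o$ to agent $i$ on reports $\theta$. Define
$$x_i(o\mid\theta_i)=E_{\theta_{-i}}P_i(o\mid\theta),\qquad \mu_i(o)=\max_\theta P_i(o\mid\theta).$$
Let $p_i(\theta_i)$ be the expected payment for report $\theta_i$. After subtracting a constant, we may assume $p_i(\bot)=0$.

For agent $i$, *contract* $\theta_i$ costs $\alpha p_i(\theta_i)$ and promises each outcome $o$ with probability $\alpha x_i(o\mid\theta_i)$. Contract $\bot$ costs nothing and promises nothing. An outcome is *heavy* for contract $\theta_i$ if $x_i(o\mid\theta_i)>\mu_i(o)/(nm)$, and *light* otherwise.

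To keep its promises, the center will run $\mathcal M$ on a shadow population in which each agent is real with probability $\rho$ and simulated otherwise. It maintains a *record* $q=(q_1,\dots,q_n)$, where $q_j$ is a distribution on $\Theta_j$ that summarizes what it has heard from agent $j$. The *supply* of $o$ for contract $\theta_i$ is
$$S_i(o\mid\theta_i;q)=E\,P_i(o\mid\theta_i,\xi_{-i}),\qquad \xi_j\sim(1-\rho)f_j+\rho q_j\ \text{ independently}.$$
It does not depend on $q_i$. Let $q^{[j]}$ be the record with $q_j$ reset to $f_j$. Since $(1-\rho)f_j+\rho q_j\ge(1-\rho)f_j$, every record satisfies
$$S_i(o\mid\theta_i;q)\ge(1-\rho)\,S_i(o\mid\theta_i;q^{[j]}). \tag{4}$$
Call contract $\theta_i$ *safe* at $q$ if
$$S_i(o\mid\theta_i;q^{[j]})\ge x_i(o\mid\theta_i)/4\quad\text{for every heavy } o \text{ and every } j\in[n].$$
Contract $\bot$ has no heavy outcomes and is always safe.

**Definition 3 (posted-lottery mechanism)**

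*Sales.* Initially $q_j=f_j$, and agent $j$'s menu is $\Theta_j$. In each period $t$, before making a decision, the center visits in index order the agents $j$ that hold no contract. At each visit:

1. If some contract already sold is unsafe at $q$, sales close permanently. The record is frozen, and every agent without a contract is assigned $\bot$.
2. Otherwise, the center permanently deletes from $j$'s menu every contract that is unsafe at $q$ or has arrival time less than $t$.
3. If $j$ reports $\hat\theta_j$ in this period, it is sold a remaining contract that is best for type $\hat\theta_j$, and pays at once. Ties go to contract $\hat\theta_j$, and otherwise follow a fixed order. Then $q_j$ becomes the point mass on the contract sold.
4. If $j$ is silent, $q_j$ is conditioned on arrival after $t$. If that event has probability zero, $q_j$ becomes the point mass on $\bot$.

An agent that never reports holds $\bot$.

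*Deliveries.* At the outset the center secretly chooses one of two runs, each with probability $1/2$. In either run it takes the decisions that $\mathcal M$ takes on a shadow profile. It withholds every outcome except as stated below. Here $\theta_i$ denotes the contract that $i$ holds, and $q^t$ is the record after the visits of period $t$.

- *Main run.* Each agent is *planted* independently with probability $\rho$. An unplanted agent's shadow type is drawn from $f_j$. A planted agent's shadow type is drawn from the final value of $q_j$, at its sale, at closing, or at the end of the horizon. If $i$ is planted and $\mathcal M$ would deliver to it a heavy outcome $o$, the center delivers $o$ with probability
$$\frac{2\alpha\,x_i(o\mid\theta_i)}{\rho\,S_i(o\mid\theta_i;q^{\tau(o)})}. \tag{5}$$
- *Reserve run.* The center selects each pair $(i,o)$ with probability $1/(nm)$, and uses a shadow profile that attains $\mu_i(o)$. With any remaining probability it delivers nothing. If $\mathcal M$ would deliver $o$ to $i$, and $o$ is light for $i$'s contract, the center delivers it with probability $2\alpha nm\,x_i(o\mid\theta_i)/\mu_i(o)$.

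Sales depend only on the reports, and never on the center's coins. We first check that contracts are honored on every report profile, however unlikely it is under the prior.

**Lemma 2 (exact delivery)** *The mechanism is well defined and online. On every report profile, an agent $i$ that holds contract $\theta_i$ receives each outcome $o$ with probability exactly $\alpha x_i(o\mid\theta_i)$.*

**Proof.** Fix the reports, so that the sequence of records is deterministic. If $q_j$ is not yet final after the visits of period $t$, then it and all its later values are supported on types that arrive after $t$. Hence the shadow reports through period $t$ are available in time. Moreover, they have the same law as when the shadow types are drawn independently from $(1-\rho)f_j+\rho q^t_j$.

Outcomes with $x_i(o\mid\theta_i)=0$ are never delivered. If $x_i(o\mid\theta_i)>0$, then $\tau(o)$ is at least the arrival time of $\theta_i$, which is at least the period of sale. So the contract is known when $o$ falls due.

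Suppose $o$ is heavy. At the sale its supply is at least $x_i(o\mid\theta_i)/4$, by safety with $j=i$. Each later update changes a single coordinate $q_j$, just after step 1 has confirmed that the contract is safe. The update leaves $q^{[j]}$ unchanged. By (4), the supply therefore never falls below
$$(1-\rho)\,x_i(o\mid\theta_i)/4\ge x_i(o\mid\theta_i)/5 .$$
Thus (5) is at most one. Given the main run and that $i$ is planted, $\mathcal M$ would deliver $o$ with probability $S_i(o\mid\theta_i;q^{\tau(o)})$, because this event depends only on the run through period $\tau(o)$. Multiplying by $\rho/2$ and by (5) gives $\alpha x_i(o\mid\theta_i)$.

Suppose $o$ is light. The probability used in the reserve run is then at most $2\alpha<1$. The overall probability of delivery is
$$\frac12\cdot\frac1{nm}\cdot\mu_i(o)\cdot\frac{2\alpha nm\,x_i(o\mid\theta_i)}{\mu_i(o)}=\alpha x_i(o\mid\theta_i).\qquad\square$$

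It remains to show that, when types come from the prior, sales rarely close and an agent's own contract is rarely deleted. This requires a lower-tail bound on supply that holds for an arbitrary policy.

Let $\theta$ be a vector of independent, finitely supported random variables. A *$\rho$-copy* $\xi$ of $\theta$ keeps each coordinate independently with probability $\rho$, and otherwise redraws it. Write $\|g\|_r=(E\,g(\theta)^r)^{1/r}$. The general inequality of [20, Corollary 1.11] gives the conclusion below when $\rho\le(1-r)^2$. That condition would cost us a second logarithm, so we prove the form we need.

**Lemma 3 (reverse hypercontractivity)** *Let $0<\rho<1/2$ and $r=1/(1+2\rho)$. For all functions $g,h\ge0$,*
$$E[g(\theta)h(\xi)]\ge\|g\|_r\|h\|_r .$$

**Proof.** First consider one coordinate. Let $X,Y$ be independent copies of $\theta$. Put $A=g(X)h(Y)$ and $B=g(Y)h(X)$, and let $M_s=((A^s+B^s)/2)^{1/s}$. Since $g(X)h(X)+g(Y)h(Y)\ge2\sqrt{AB}$,
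$$E[g(\theta)h(\xi)]\ge E\Big[(1-\rho)\tfrac{A+B}2+\rho\sqrt{AB}\Big]=E\big[(1-2\rho)M_1+2\rho M_{1/2}\big].$$
By the weighted AM-GM inequality, the last integrand is at least $M_1^{1-2\rho}M_{1/2}^{2\rho}$. By Hölder's inequality this is at least $M_r$, because $1/r=(1-2\rho)\cdot1+2\rho\cdot2$. Finally, Jensen's inequality gives
$$E[M_r]\ge(E[M_r^r])^{1/r}=\|g\|_r\|h\|_r .$$

For more coordinates, condition on the last coordinates of $\theta$ and $\xi$ and use induction. Then apply the one-coordinate case to the functions $z\mapsto\|g(\cdot,z)\|_r$ and $z\mapsto\|h(\cdot,z)\|_r$. $\square$

**Lemma 4 (supply rarely falls)** *Let $0\le h\le\mu$ have mean $x>0$. Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be a finite filtration generated by functions of $\theta$. Then*
$$\Pr\big[\,E[h(\xi)\mid\mathcal F_s]<x/e\ \text{ for some } s\,\big]\le(\mu/x)\,e^{-1/(2\rho)}.$$

**Proof.** Call the event $\mathcal E$. It is determined by $\theta$, and we may assume it has positive probability. Splitting it according to the first $s$ at which the inequality holds gives
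$$E[\mathbf 1_{\mathcal E}\,h(\xi)]\le\Pr[\mathcal E]\,x/e .$$
Since $(h/\mu)^r\ge h/\mu$, Lemma 3 gives
$$E[\mathbf 1_{\mathcal E}\,h(\xi)]\ge\mu\,\big(\Pr[\mathcal E]\,x/\mu\big)^{1+2\rho}.$$
Together these imply $(\Pr[\mathcal E]\,x/\mu)^{2\rho}\le1/e$. $\square$

**Theorem 2** *Suppose types are independent, the problem allows exclusion with $m$ outcomes, and $\mathcal M$ is BNIC. Then the posted-lottery mechanism is DSIC, and a truthful agent has nonnegative expected utility whatever the others report.*

*For every agent and every type, under truthful reports the agent holds the contract of its own type with probability at least $1-\varepsilon$ over the other types. In particular, the mechanism has value at least*
$$\frac{1-\varepsilon}{60\ln(3nm/\varepsilon)}\;W(\mathcal M).$$

**Proof.** *Incentives.* Fix the reports of all agents except $i$. Let $C_t$ be the menu that $i$ faces at its visit in period $t$ if it has been silent until then. Set $C_t=\{\bot\}$ if sales have closed, and $C_{T+1}=\{\bot\}$. These sets do not depend on what $i$ eventually reports, and $C_1\supseteq C_2\supseteq\cdots\supseteq C_{T+1}$.

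Any feasible report leads to a contract in $C_t$ for some $t\ge a_i$, and hence to a contract in $C_{a_i}$. By Lemma 2, the agent's expected utility is exactly its utility for that contract. The truthful report selects a best contract in $C_{a_i}$, so it is optimal. Its utility is nonnegative because $\bot\in C_{a_i}$.

*Value.* Fix an agent $i_0$ and its type, and draw the other types from the prior. Consider the *ideal* sales process, which never closes, deletes nothing, and sells each agent the contract of its own type. In this process $q_j$, for $j\ne i_0$, is the conditional law of $\theta_j$ given what $j$ has revealed so far.

Take $i,j\in[n]$, condition on $\theta_i$, and let $o$ be heavy for $\theta_i$. Let $J=[n]\setminus\{i,j,i_0\}$. Define $h(\xi_J)$ by averaging $P_i(o\mid\theta_i,\xi_{-i})$ over the coordinates outside $J\cup\{i\}$, drawn from their priors. Then $0\le h\le\mu_i(o)$, and $h$ has mean $x_i(o\mid\theta_i)$.

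Index the moments of the ideal process by (period, agent) pairs $s$. Let $\mathcal F_s$ be the information revealed by the agents in $J$ up to moment $s$. Let $q^{[j,i_0]}$ be the record at that moment, with coordinates $j$ and $i_0$ reset to their priors. By independence,
$$S_i(o\mid\theta_i;q^{[j,i_0]})=E[h(\xi_J)\mid\mathcal F_s],$$
where $\xi_J$ is a $\rho$-copy of $\theta_J$. By Lemma 4 and heaviness, the probability that this quantity ever falls below $x_i(o\mid\theta_i)/e$ is at most $nm\,e^{-1/(2\rho)}$. There are at most $n^2m$ triples $(i,j,o)$, so the probability that it happens for any of them is at most
$$n^3m^2\Big(\frac{\varepsilon}{3nm}\Big)^3\le\varepsilon .$$

Outside this event, (4) shows that every ideal record satisfies
$$S_i(o\mid\theta_i;q^{[j]})\ge(1-\rho)\,x_i(o\mid\theta_i)/e\ge x_i(o\mid\theta_i)/4$$
for all $i$, $j$ and heavy $o$. So every agent's own contract is safe throughout the ideal process.

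The actual process then agrees with the ideal one, by induction on the visits. Sales do not close, and each agent's own contract is still on its menu when it arrives. Since $\mathcal M$ is BNIC, that contract is best among those with the same or a later arrival time. The tie-breaking rule selects it.

Hence, with probability at least $1-\varepsilon$, agent $i_0$ holds a contract whose expected value is $\alpha$ times its type's expected value under $\mathcal M$. Values are nonnegative, so averaging over types and summing over agents completes the proof. $\square$

Applying Theorem 2 with $\varepsilon=1/2$ to the mechanism of Lemma 1 gives the following.

**Corollary 3** *If types are independent and the problem allows exclusion with $m$ outcomes, then the price of dominant strategies is at most $120\ln(6nm)$.*

Apart from $n$ and $m$, the bound does not depend on the number of states, the number of types, or the range of values. The prior is used to write the contracts, but the mechanism remains truthful if the prior is wrong.

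## 5 The Limits of Exclusion

The proof of Theorem 1 fails under exclusion, because the center can later cancel the benefit of an early decision. A different argument shows that the logarithm in Corollary 3 is nearly necessary, and that the dependence on $m$ cannot be dropped.

**Theorem 4** *For all sufficiently large $n$ there are problems with exclusion, at most $n$ agents, independent types, deterministic transitions, and known arrival and departure times, in which*

*(a) $m\le n$ and the price of dominant strategies is $\Omega(\log n/\log\log n)$;*

*(b) $m\le n^{2n}$ and the price of dominant strategies is at least $\sqrt n/17$.*

**Proof.** Both parts use the same construction. The agents are the nodes of a rooted tree, numbered so that children precede parents. Let $A(i)$ be the set of proper ancestors of $i$. Agent $i$ arrives in period $i$, and in that period the center chooses a label $k_i\in[L]$. In the last period each agent $i$ is offered the outcome $(k_i,k_{A(i)})$.

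Fix weights $w_i>0$ and an integer $c\ge1$. Say that two vectors *match* if they agree in at least $c$ positions. A type of agent $i$ consists of a favorite $\ell_i\in[L]$ and a table $g_i:[L]\to[L]^{A(i)}$, drawn uniformly and independently. Its value for a delivered outcome is
$$w_i\Big(\mathbf 1[k_i=\ell_i]+2\cdot\mathbf 1[k_{A(i)}\text{ matches }g_i(k_i)]\Big).$$
Choosing every favorite shows that $\mathrm{OPT}\ge\sum_iw_i$.

Consider a DSIC mechanism under truthful reports. Let $w_iV_i$ be the expected value of agent $i$, and define
$$\begin{aligned}
\gamma_i&=\Pr[\,i\text{'s outcome is delivered},\ k_i=\ell_i,\ k_{A(i)}\text{ matches }\ell_{A(i)}\,],\\
\beta_i&=\Pr[\,k_i=\ell_i,\ k_{A(i)}\text{ does not match }\ell_{A(i)}\,],\\
\sigma_i&=\Pr[\,k_{A(i)}\text{ matches }g_i(k_i)\,].
\end{aligned}$$
Then $V_i\le\gamma_i+\beta_i+2\sigma_i$.

*The incentive constraint.* Measure $i$'s values and utilities in units of $w_i$. Draw the other agents' types, and two independent types $v=(\ell,g)$ and $v'=(\ell',g')$ for agent $i$. Form a third type $v''$ from $v$ by replacing the table entry $g(\ell')$ with the ancestors' true favorites $\ell_{A(i)}$. The valuations $v$ and $v''$ coincide unless $k_i=\ell'$, and they differ by at most two. So (1) gives
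$$U(v)\;\ge\;U(v'')-2\Pr\nolimits_{v''}[k_i=\ell']\;\ge\;U(v')+E_{v'}[v''-v']-2\Pr\nolimits_{v''}[k_i=\ell'].$$

Average over all the draws. The terms $U(v)$ and $U(v')$ cancel. The average of $E_{v'}[v'']$ is at least $2\gamma_i$, and that of $E_{v'}[v']$ is $V_i$.

For the last term, note that $\ell_{A(i)}$ is uniform. Hence $v''$ is a uniform type, independent of $\ell'$ and of the earlier agents' types. The label $k_i$ is chosen before any ancestor reports, so it is independent of $\ell'$, and the last probability averages to $1/L$. Therefore $2\gamma_i\le V_i+2/L$, which gives
$$V_i\le2\beta_i+4\sigma_i+2/L. \tag{6}$$

*Two counting facts.* On any root-to-leaf path, at most $c$ agents satisfy the event that defines $\beta_i$. Indeed, among the agents on the path that get their favorites, only the $c$ nearest the root can do so.

Next, let each of $X_1,\dots,X_H$ be a sum of $N$ independent indicators with means at most $\pi$. For $\lambda>0$, Jensen's inequality gives
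$$E\max_jX_j\le\frac1\lambda\ln\sum_jEe^{\lambda X_j}\le\frac{\ln H+N\pi e^\lambda}{\lambda}. \tag{7}$$

*Part (a).* Let $D\ge2$ be the largest integer with $D^{3D}\le n$. Take $L=D^3$ and $c=2$, and use the complete $L$-ary tree with $D$ levels. An agent at depth $d\in\{0,\dots,D-1\}$ has weight $L^{-d}$. There are at most $L^D\le n$ agents, each with at most $L^D$ outcomes, and $\mathrm{OPT}\ge D$.

A uniformly random root-to-leaf path contains $i$ with probability $w_i$. Hence $\sum_iw_i\beta_i\le2$.

Consider $L$ siblings, and fix a vector of labels for their common ancestors. Independently for each sibling, the vector matches some entry of that sibling's table with probability at most
$$L\binom D2L^{-2}\le\frac1{2D}.$$
There are at most $L^D$ such vectors. However the center chooses among them, (7) with $\lambda=1$ bounds the sum of $\sigma_i$ over the siblings by
$$3D\ln D+\tfrac e2D^2\le3D^2=3L/D .$$
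Each level has total weight one, and the root has $\sigma_i=0$, so $\sum_iw_i\sigma_i\le3$. By (6), the mechanism has value at most $4+12+2D/L\le17$. The price is at least $D/17=\Omega(\log n/\log\log n)$.

*Part (b).* Use a path of $n\ge3$ agents with unit weights, and take $L=n^2$ and $c=\lceil\sqrt n\,\rceil$. Then $m\le n^{2n}$, $\mathrm{OPT}\ge n$ and $\sum_i\beta_i\le c\le2\sqrt n$.

Fix one of the $n^{2n}$ label sequences $k$. The events that $k_{A(i)}$ matches $g_i(k_i)$ are independent, and each has probability at most $(n/L)^c=n^{-c}$. Applying (7) with $\lambda=c\ln n$ gives
$$\sum_i\sigma_i\le\frac{2n\ln n+n}{c\ln n}\le3\sqrt n .$$
By (6), the mechanism has value at most $16\sqrt n+2/n\le17\sqrt n$. $\square$

These bounds do not depend on exact truthfulness. If agent $i$ is allowed to gain $\kappa w_i$ by lying, the right side of (6) grows by only $2\kappa$. Up to constants, part (a) therefore survives with $\kappa=1/D$, and part (b) with $\kappa=1/\sqrt n$.

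## 6 Discussion

The reliance of the online VCG mechanism on shared beliefs about the future is unavoidable. In general problems, insisting on dominant strategies can reduce the value of $n$ agents to the value of one. With independent types and the power to withhold outcomes, the loss is at most logarithmic in the number of agent-outcome pairs, and this is nearly the best possible.

Two quantitative gaps remain under exclusion. When $m$ is polynomial in $n$, our bounds differ by a factor of $\log\log n$. When $m$ is unrestricted, they place the worst-case price between $\Omega(\sqrt n)$ and $n$.

The posted-lottery mechanism also has two limitations. Its incentive guarantee does not cover agents that observe the center's coins or realized decisions before reporting. And it computes supplies exactly, which we do not claim can be done efficiently in a large MDP. Whether a logarithmic guarantee is possible with a public trajectory, or in polynomial time from a simulator, is left open.
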